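# An Elementary Proof of Soundness and Completeness for Prefix-Suffix Synthesis With Counting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Ozay reduced the control of $N$ identical deterministic finite systems under counting constraints to an integer linear program. We give short, self-contained proofs of their soundness theorem and of both converse theorems, with the original bounds. The hardest of these concerns strongly connected graphs of diameter $D$: if the counting problem is solvable, then the non-integer program with bounds relaxed by $\epsilon$ is feasible on simple cycles with horizon $(D^2+1)N/\epsilon$. Its original proof depends on the sharp diameter bound for the exponent of a primitive graph. We replace that theorem by a random departure time and two pigeonhole arguments.

## I. Introduction

A synthesis method is most informative when both of its outcomes can be trusted: success should yield a correct controller, and failure should show that none exists. Nilsson and Ozay [1], extending [2], obtained such a method for large collections of identical systems subject to *counting constraints*, which limit how many subsystems may simultaneously use given states and modes. After abstracting one subsystem into a finite graph, they search by linear programming for a finite prefix followed by perpetual motion around cycles. Richer counting specifications were later treated in [3], where completeness of prefix-suffix solutions is derived from temporal logic synthesis on the product system.

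The main result of [1] is the correspondence between the counting problem and this program. It has three parts:

- Integer feasible points give solutions [1, Theorem 3].
- Solutions give integer feasible points with bounded horizon and cycle length [1, Theorem 5].
- On a graph of finite diameter $D$, solutions give non-integer points that use only simple cycles, exceed the counting bounds by at most $\epsilon$, and have horizon $(D^2+1)N/\epsilon$ [1, Theorem 6].

We prove all three. The abstraction and rounding procedures of [1] are separate matters and are not revisited.

The difficulty lies in the third part, and the only earlier proof of it that we know is the one in [1]. That proof first obtains a cyclic suffix by flow decomposition in a time-expanded graph. It then splits non-simple cycles with an averaging lemma, and reaches the new suffix using controllability results derived from the theory of primitive matrices. The horizon comes from a substantial theorem of Shen [4], also proved by Neufeld [5]: in an aperiodic strongly connected graph, any two nodes are joined by a path of length exactly $D^2+1$.

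We keep three ideas from [1]: finding a repeated state, averaging modulo the graph period, and moving to the averaged suffix a little at a time. Our main observation is that *the worst-case travel time does not matter*. If a subsystem leaves its trajectory at a uniformly random time, its probability of being in transit is controlled by a sum of tail probabilities. The trip always takes at most $D(D+1)$ steps, and with probability at least $1/(D+1)$ it takes at most $D$ steps. Both facts follow from the pigeonhole principle, and together they bound the sum by

$$
D+D^2\cdot\frac{D}{D+1}\;=\;D^2+\frac{D}{D+1}\;<\;D^2+1. \tag{1}
$$

The resulting proof invokes no outside theorem, is independent of the second part, and treats periodic and aperiodic graphs together.

### A. Overview and Paper Structure

Section II fixes notation, and Section III states the counting problem. Section IV describes the linear program and its soundness. Section V proves the two travel-time estimates and states the converse theorems. An example in Section VI shows that strong connectivity cannot be dropped from the last theorem, and Section VII concludes. The three theorems are proved in the appendix.

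## II. Notation and Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[N]=\{0,\dots,N-1\}$, and $\mathbf 1_X$ is the indicator of $X$. Every random object below takes finitely many values.

A deterministic finite transition system is viewed as a directed graph $G=(\mathcal Q,E)$ with one edge for each enabled state-action pair. Loops and parallel edges are allowed. An edge $e$ goes from $e^-$ to $e^+$, and $\mathrm{out}(q)$ and $\mathrm{in}(q)$ are the sets of edges leaving and entering $q$.

A *path* may repeat nodes and may have length zero. A *cycle* is a closed path of positive length, and it is *simple* if its edges start at distinct nodes. A *run* is an infinite path $x(0)x(1)\cdots$ of edges, so it occupies the node $x(s)^-$ at time $s$. The run *circulates from time $T$* in the cycle $C=e_0\cdots e_{|C|-1}$, at position $i$, if $x(T+s)=e_{(i+s)\bmod |C|}$ for all $s\in\mathbb N$.

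The *diameter* $D$ is the largest distance from one node to another. It is finite exactly when $G$ is strongly connected. The *period* $P$ is the greatest common divisor of the cycle lengths. We use two standard facts.

**(F1)** *If every node of a finite graph has equal in-degree and out-degree, then the edges can be partitioned into simple cycles.* Follow edges until a node repeats, delete the simple cycle so found, and continue.

**(F2)** *If $G$ is strongly connected and $x$ is a run, then every path from $x(s)^-$ to $x(t)^-$ has length congruent to $t-s$ modulo $P$.* Let the path have length $\ell$, and take a path of some length $\rho$ from $x(t)^-$ to $x(0)^-$. Both $s+\ell+\rho$ and $t+\rho$ are lengths of closed paths, so both are multiples of $P$.

## III. The Counting Problem

A *counting constraint* is a pair $(X,R)$ consisting of a set $X\subset E$ and a bound $R$. Since transitions are deterministic and switching protocols may have memory, choosing protocols for given initial states amounts to choosing runs.

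**Problem 1.** Given $G$, initial nodes $\xi_0,\dots,\xi_{N-1}$ with $N\ge1$, and counting constraints $(X_l,R_l)$ for $l\in[L]$, find runs $x_n$ starting at $\xi_n$ such that

$$
\sum_{n\in[N]}\mathbf 1_{X_l}(x_n(s))\le R_l\qquad\text{for all } s\in\mathbb N,\ l\in[L]. \tag{2}
$$

This is the discrete-state counting problem of [1]. We allow arbitrary sets of state-action pairs as counting sets.

## IV. Solving the Counting Problem

### A. The Linear Program

An *assignment* to a cycle $C=e_0\cdots e_{|C|-1}$ gives a weight $\alpha(i)\ge0$ to each position $i$. After these weights have advanced $s$ steps around $C$, the weight in a set $X\subset E$ is

$$
\langle C,\alpha^{\circlearrowleft s}\rangle^X=\sum_{i\in[|C|]}\alpha(i)\,\mathbf 1_X\big(e_{(i+s)\bmod|C|}\big).
$$

Let $w_q(0)$ be the number of subsystems that start at $q$. For a horizon $T\in\mathbb N$ and a finite set $\mathcal C$ of cycles, the program of [1] asks for nonnegative inputs $r_e(0),\dots,r_e(T-1)$, states $w_q(1),\dots,w_q(T)$, and assignments $\alpha_C$ such that, for all $q\in\mathcal Q$ and $l\in[L]$,

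$$
\sum_{e\in X_l}r_e(s)\le R_l,\qquad s\in[T], \tag{3a}
$$

$$
\sum_{C\in\mathcal C}\langle C,\alpha_C^{\circlearrowleft s}\rangle^{X_l}\le R_l,\qquad s\in\mathbb N, \tag{3b}
$$

$$
w_q(T)=\sum_{C\in\mathcal C}\langle C,\alpha_C^{\circlearrowleft 0}\rangle^{\mathrm{out}(q)}, \tag{3c}
$$

$$
w_q(s)=\sum_{e\in\mathrm{out}(q)}r_e(s),\qquad w_q(s+1)=\sum_{e\in\mathrm{in}(q)}r_e(s),\qquad s\in[T]. \tag{3d}
$$

Condition (3b) is periodic in $s$, so it consists of finitely many inequalities.

### B. From Feasible Points to Runs and Back

Given a feasible point, extend its inputs to all times by

$$
r_e(T+s)=\sum_{C\in\mathcal C}\langle C,\alpha_C^{\circlearrowleft s}\rangle^{\{e\}},\qquad s\in\mathbb N. \tag{4}
$$

**Theorem 1** ([1, Theorem 3]). *For an integer feasible point of (3), consider the protocol that at each time $s$ sends exactly $r_e(s)$ subsystems along each edge $e$. This selection is possible at every time, whatever selections were made earlier, and the resulting runs solve Problem 1.*

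In the other direction, feasible points are obtained by taking expectations.

**Lemma 1.** *For $n\in[N]$, let $Z_n$ be a random run that starts at $\xi_n$ and circulates from time $T$ in some cycle of $\mathcal C$. If $\sum_n\Pr[Z_n(s)\in X_l]\le R_l$ for all $s$ and $l$, then (3) is feasible. If the runs are deterministic, it has an integer feasible point.*

*Proof.* Fix a cycle and a position for each possible run. Let $r_e(s)$ count the runs using $e$ at time $s$, let $w_q(s)$ count those at $q$ at time $s$, and let $\alpha_C(i)$ count those with cycle $C$ and position $i$. These integers satisfy the linear equations (3c) and (3d) in every outcome, and hence so do their expectations. For the expectations, (3a) and (3b) are the hypothesis. ∎

## V. Analysis of the Linear Program

### A. Graph Properties and Travel Times

In this subsection $G$ is strongly connected and has at least one edge. We first turn a closed piece of a run into a random *target* that moves on a simple cycle.

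**Lemma 2.** *Let $x$ be a run with $x(a)^-=x(b)^-$ for some $a<b$, and put*

$$
I_s=\{\,i: a\le i<b,\ i\equiv s \pmod P\,\}.
$$

*There is a random run $Y$ that circulates in a simple cycle from time $0$, such that for every $s$ the edge $Y(s)$ is distributed as $x(i)$ with $i$ uniform on $I_s$.*

*Proof.* Regard $x(a),\dots,x(b-1)$ as distinct edges, and partition them into simple cycles by (F1). Let $\varphi(i)$ be the index of the edge that follows $x(i)$ in its cycle. Then $\varphi$ is a permutation, and $x(\varphi(i))^-=x(i+1)^-$. Applying (F2) to a path of length zero gives $\varphi(i)\equiv i+1\pmod P$. Thus $\varphi$ maps $I_s$ bijectively onto $I_{s+1}$. Choose $K$ uniformly from $I_0$ and set $Y(s)=x(\varphi^s(K))$. ∎

We claim no novelty for the next lemma. For aperiodic graphs it is a weaker form of the theorem in [4], [5], and it is closely related to Shen's bound on the diameter of graph powers [6]. The method of shortening a path within a residue class and then padding it is familiar from max-plus transience bounds; see [7] and [8, Section 5].

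**Lemma 3.** *Let $k\ge D(D+1)$. If some path from $u$ to $v$ has length congruent to $k$ modulo $P$, then some path from $u$ to $v$ has length exactly $k$.*

*Proof.* An edge out of $v$ followed by a shortest path back is a cycle of length $c\le D+1$. The lengths of closed paths at $v$, taken modulo $c$, are closed under addition and so form a subgroup of $\mathbb Z/c\mathbb Z$. This subgroup contains the length of every cycle, because a closed path at $v$ that touches the cycle can be traversed with or without an extra lap of it. The subgroup therefore contains $P$. Hence some path from $u$ to $v$ has length $\ell\equiv k\pmod c$. Take $\ell$ minimal.

Suppose that $\ell>k$. Then $\ell\ge k+c\ge c(D+1)$, so the path contains $c$ consecutive blocks of $D+1$ edges. Replacing block $j$ by a shortest path saves $\delta_j\ge1$ edges. Two of the $c+1$ sums $\delta_1+\dots+\delta_j$, for $0\le j\le c$, agree modulo $c$. Some set of replacements therefore saves a positive multiple of $c$, contrary to minimality.

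Thus $\ell\le k$, and adding laps of the cycle of length $c$ gives length $k$. ∎

For $x$ and $Y$ as in Lemma 2, define the *travel time* $\tau_s$ as the least $k\ge0$ for which a path of length $k$ leads from $x(s)^-$ to $Y(s+k)^-$. This is the time needed to catch the target after leaving $x$ at time $s$.

**Lemma 4.** *For every $s$, we have $\tau_s\le D(D+1)$ in every outcome, and $\Pr[\tau_s\le D]\ge 1/(D+1)$.*

*Proof.* The node $Y(s+k)^-$ always equals $x(i)^-$ for some $i\equiv s+k\pmod P$. By (F2), every path to it from $x(s)^-$ has length congruent to $k$ modulo $P$. Taking $k=D(D+1)$ and applying Lemma 3 proves the first claim.

Taking $k=0$ shows that the distance from $x(s)^-$ to $Y(s)^-$ is a multiple of $P$. This distance lies in $\{0,\dots,D\}$, so it takes some value $d$ with probability at least $1/(D+1)$. Since $P$ divides $d$, the edges $Y(s+d)$ and $Y(s)$ have the same distribution. With probability at least $1/(D+1)$, the distance from $x(s)^-$ to $Y(s+d)^-$ is therefore $d$, in which case $\tau_s\le d\le D$. ∎

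### B. Converse Results

The integer converse needs only (F1), applied to whole pieces of runs.

**Theorem 2** ([1, Theorem 5]). *Suppose that Problem 1 has a solution, and let $M=\binom{|\mathcal Q|+N-1}{N}$. Let $\mathcal C$ consist of all cycles of length at most $|\mathcal Q|M$. Then (3) has an integer feasible point for some horizon $T\le M$, and for every larger horizon.*

For the non-integer converse, each subsystem follows the given solution until a random time and then chases its target from Lemma 2.

**Theorem 3** ([1, Theorem 6]). *Suppose that Problem 1 has a solution and that $G$ has finite diameter $D$. Let $\epsilon>0$, let $\mathcal C$ consist of all simple cycles, and replace each $R_l$ by $R_l+\epsilon$. Then (3) has a real feasible point for every integer horizon*

$$
T\ge\left\lfloor \frac{(D^2+1)N}{\epsilon}\right\rfloor .
$$

In particular, the horizon of [1] may be rounded in either direction.

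## VI. Example

Finiteness of $D$ is implicit in [1, Theorem 6], since the horizon is otherwise infinite. A footnote to the proof there suggests treating other graphs one strongly connected component at a time. The following example shows that the conclusion can fail for such graphs at every finite horizon.

**Example 1.** Let $G$ have the edges

$$
p_0\xrightarrow{\ \mathrm{off}\ }p_0,\qquad p_0\xrightarrow{\ \mathrm{on}\ }p_1\xrightarrow{\ \mathrm{on}\ }p_0,\qquad q_0\xrightarrow{\ \mathrm{on}\ }q_1\xrightarrow{\ \mathrm{off}\ }q_2\xrightarrow{\ \mathrm{off}\ }q_0 .
$$

Two subsystems start at $p_0$ and $q_0$, and each mode may be used by at most one subsystem at a time. The problem is solved by letting the first repeat (off, on, on) while the second repeats (on, off, off).

In any suffix on simple cycles, the first component carries some weight $\beta$ on its 2-cycle and weight $1-\beta$ on its loop. The second component carries a single unit weight around its 3-cycle. The on-count therefore reaches $1+\beta$, and the off-count reaches $2-\beta$. One of these is at least $3/2$, so the relaxed program is infeasible for every $T$ when $\epsilon<1/2$.

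**Remark 1.** The obstruction is that the two components have different periods. Suppose instead that, from time $s_0$ on, each run of a solution stays in one strongly connected component, and that these components have the same period. The proof of Theorem 3 then applies from time $s_0$, with each run handled in its own component. It gives the horizon $s_0+\lfloor(D^2+1)N/\epsilon\rfloor$, where $D$ is the largest diameter of these components.

## VII. Conclusion

The soundness and completeness theorems of [1] follow from splitting balanced graphs into cycles and from the pigeonhole principle. For strongly connected graphs, the horizon $(D^2+1)N/\epsilon$ does not require the sharp exponent bound from which it was first obtained. Once departures are spread uniformly over time, the two estimates of Lemma 4 suffice.

## Appendix: Proofs

*Proof of Theorem 1.* For all $q\in\mathcal Q$ and $s\in\mathbb N$, the extended inputs satisfy

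$$
\sum_{e\in\mathrm{out}(q)}r_e(0)=w_q(0),\qquad \sum_{e\in\mathrm{out}(q)}r_e(s+1)=\sum_{e\in\mathrm{in}(q)}r_e(s).
$$

The first identity, and the second for $s<T$, follow from (3c), (3d), and (4). For $s\ge T$, the second holds because an edge of a cycle enters $q$ exactly when the next edge leaves $q$.

By induction on $s$, exactly $\sum_{e\in\mathrm{out}(q)}r_e(s)$ subsystems are at $q$ at time $s$, so they can be divided among the outgoing edges as prescribed. Conditions (3a) and (3b) then give (2). ∎

*Proof of Theorem 2.* Let $x_0,\dots,x_{N-1}$ be a solution. There are $M$ ways to distribute $N$ indistinguishable subsystems over $\mathcal Q$, so the distribution is the same at two times $a<b\le M$.

Regard each piece $x_n(a)\cdots x_n(b-1)$ as a single edge from $x_n(a)^-$ to $x_n(b)^-$. These $N$ edges form a graph on $\mathcal Q$ with equal in-degree and out-degree at every node. By (F1) they split into cycles of at most $|\mathcal Q|$ pieces each. These are cycles of $G$ of length at most $|\mathcal Q|(b-a)\le|\mathcal Q|M$.

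Let $Z_n$ follow $x_n$ until time $a$ and then circulate in the cycle containing its own piece, beginning with that piece. In each successive block of $b-a$ steps, every piece is traversed by exactly one subsystem. The counts thus repeat those of the solution at times $a,\dots,b-1$, and Lemma 1 applies for every $T\ge a$. ∎

*Proof of Theorem 3.* Let $x_0,\dots,x_{N-1}$ be a solution. Since $\mathcal Q^N$ is finite, there are times $a<b$ with $x_n(a)^-=x_n(b)^-$ for every $n$.

Fix $n$. Let $Y$ be the target given by Lemma 2 for $x_n$, $a$, and $b$, with travel times $\tau_s$. Choose $S$ uniformly from $\{0,\dots,T\}$, independently of $Y$. The run $Z_n$ follows $x_n$ until time $S$, takes a path of length $\tau_S$ to $Y(S+\tau_S)^-$, and follows $Y$ from then on. For $t\le T$, let

$$
B_t=\{S\le t<S+\tau_S\}
$$

be the event that it is in transit at time $t$. If $B_T$ occurs, the run abandons the trip at time $T$ and circulates in any simple cycle through its current node. Such a cycle exists by strong connectivity. In every outcome, $Z_n$ now circulates in a simple cycle from time $T$.

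By Lemma 4, for every $s$ the probability $\Pr[\tau_s>k]$ is at most $D/(D+1)$ when $D\le k<D+D^2$, and is zero for larger $k$. Bounding it by $1$ for $k<D$ and using (1), we obtain

$$
\Pr[B_t]=\frac1{T+1}\sum_{k=0}^{t}\Pr[\tau_{t-k}>k]\le\frac{D^2+1}{T+1}\le\frac{\epsilon}{N},\qquad t\le T.
$$

Now let $t\in\mathbb N$ be arbitrary, and put $\theta_t=\Pr[S\le t]$. Outside the event $B_{\min(t,T)}$, the edge $Z_n(t)$ equals $x_n(t)$ if $S>t$, and equals $Y(t)$ if $S\le t$. Independence and Lemma 2 give

$$
\Pr[Z_n(t)\in X_l]\le(1-\theta_t)\,\mathbf 1_{X_l}(x_n(t))+\frac{\theta_t}{|I_t|}\sum_{i\in I_t}\mathbf 1_{X_l}(x_n(i))+\frac{\epsilon}{N}.
$$

Neither $\theta_t$ nor $I_t$ depends on $n$. Summing over $n$ and applying (2) at time $t$ and at each time $i\in I_t$ yields

$$
\sum_{n\in[N]}\Pr[Z_n(t)\in X_l]\le(1-\theta_t)R_l+\theta_tR_l+\epsilon=R_l+\epsilon .
$$

Lemma 1, applied with the relaxed bounds, completes the proof. ∎
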